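# Batched Bandits with an Edge: From Cover Time to Hitting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical bandit problem the learner seeks an $\epsilon$-optimal node, and observes only noisy differences of node values along edges. We study the price of submitting the queries in $B$ batches. On every connected graph with $n$ nodes, $O(\epsilon^{-2}(\mathrm{Hit}\,\log(1/\delta)+\mathrm{Cov}/B^2))$ queries suffice for confidence $1-\delta$. Here Hit and Cov are the hitting time and the cover time of a random walk, each minimized over the edge weights. It follows that $O(\sqrt{\log n})$ batches always match the best fully sequential algorithm up to a constant factor. On the planar grid we prove a matching lower bound for every $B$. Hence $\Theta(\sqrt{\log n})$ batches are necessary and sufficient in the worst case, although $O(\log^* n)$ suffice when all pairs can be compared.

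## 1 Introduction

Di Castro, Gentile and Mannor [5] introduced a bandit problem in which the alternatives are the nodes of a graph and the edges are the permitted comparisons. Pulling an edge gives a noisy reading of the difference between the values of its endpoints. The learner must find a node whose value is within $\epsilon$ of the largest. They gave algorithms for lines, trees and general networks. They left open how far adaptive focusing on parts of the network can improve these algorithms, and which lower bounds the topology imposes.

Their motivating example is a web page that displays pairs of items. Such a system usually serves many users under one plan, and revises the plan only occasionally. The number of revisions is then a resource, just like the number of queries. On a complete graph very little of it is needed, since $O(\log^* n)$ batches give the optimal sample complexity [1, 13]. We show that restricted comparisons change this picture, and we determine the worst-case tradeoff.

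Let $T_B$ be the optimal sample complexity with $B$ batches. For every connected graph $G$ and every $B\ge1$ we prove
$$
T_B=O\left(\frac1{\epsilon^2}\Big(\mathrm{Hit}(G)\log\frac1\delta+\frac{\mathrm{Cov}(G)}{B^2}\Big)\right).\tag{1}
$$
The first term is necessary even with unlimited batches. Thus $O(\sqrt{\mathrm{Cov}/\mathrm{Hit}})=O(\sqrt{\log n})$ batches are enough for optimality. On the $\sqrt n\times\sqrt n$ grid we prove that the whole curve is tight:
$$
T_B=\Theta\left(\frac{n\log n}{\epsilon^2}\Big(\log\frac1\delta+\frac{\log n}{B^2}\Big)\right).\tag{2}
$$
In particular, on the grid a constant number of batches gains only a constant factor over a single batch.

The difficulty comes from indirect comparisons. When an ordinary arm looks too good, we pull it again. When a remote node looks too good, the error may lie at any distance from it, and it has to be located. Our algorithm searches outward from the suspicious nodes. Our lower bound shows that such a search cannot be done in fewer batches.

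**Related work.** The network algorithm of [5] works in $\log n$ phases. Its stated bound is $O(nD\epsilon^{-2}\log^2 n\,\log(n/\delta))$ on a graph of diameter $D$, which is of order $n^{3/2}\log^3 n$ on the grid for fixed $\epsilon,\delta$.

The problem is a transductive linear bandit. The elimination algorithm of Fiez et al. [9] estimates all surviving candidates uniformly in each phase, and pays for a union bound. Katz-Samuels et al. [14] replace the union bound by a Gaussian width. Maiti, Xu and Jamieson [16] show that such a width governs non-adaptive identification in linear bandits. By the theorem of Ding, Lee and Peres [6], the squared width in our problem is a cover time. Uniform estimation therefore gives the case $B=1$ of (1). Our contribution is the decay in $B$ and its optimality.

For ordinary bandits, the union bound is removed by median elimination [8], and the number of rounds is studied in [1, 13]. The role of topology and effective resistance in passive estimation from comparisons is studied in [11, 12, 18].

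We borrow several ideas. Our partial estimates are discrete analogues of the circle averages of the Gaussian free field [7]. Lemma 3 uses an energy increment argument, as in [10]. The token rule in our algorithm is the primal-dual rule for covering problems [2]. The grid lower bound proceeds one round at a time, in the spirit of [1].

**Content of the paper.** Section 2 gives the model and the tools we quote. Section 3 proves a maximal inequality for partial estimates on an arbitrary network. Section 4 presents the algorithm and proves (1). Section 5 treats the grid and proves (2). Section 6 lists open questions.

## 2 Model and Preliminaries

Throughout, $n\ge2$, $0<\epsilon\le1/8$ and $0<\delta\le1/4$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

### 2.1 The Batched Graphical Bandit Problem

The learner knows a connected graph $G=(V,E)$ with $n$ nodes. Node $x$ has an unknown value $r(x)$, and $x^*$ is a node of largest value $r^*$. Orient the edges arbitrarily, and write $\nabla_e f=f(y)-f(x)$ for $e=(x,y)$. Each pull of $e$ returns an independent sample from a distribution on $[-1,1]$ with mean $\nabla_e r$. A node $x$ is *$\epsilon$-optimal* if $r(x)\ge r^*-\epsilon$.

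**Definition 1.** A *$B$-batch algorithm* submits at most $B$ lists of pulls. Each list may depend on the outcomes of the earlier lists and on internal randomness. The algorithm is *$(\epsilon,\delta)$-PAC* if on every instance it outputs an $\epsilon$-optimal node with probability at least $1-\delta$. We write $T_B=T_B(G,\epsilon,\delta)$ for the least $T$ such that some $(\epsilon,\delta)$-PAC $B$-batch algorithm always makes at most $T$ pulls.

### 2.2 Random Walks and Electrical Networks

For standard facts on networks we refer to [4, 15]. Let $c\ge0$ be edge weights whose support connects $V$, and let $|c|=\sum_e c_e$. The energy and the effective resistance are given by
$$
\langle f,f'\rangle=\sum_e c_e\nabla_ef\,\nabla_ef',\qquad \|f\|^2=\langle f,f\rangle,\qquad R_c(x,y)=\max_{\|f\|>0}\frac{(f(x)-f(y))^2}{\|f\|^2}.
$$
The random walk with weights $c$ has commute time $2|c|R_c(x,y)$ between $x$ and $y$. Let $t_{\rm cov}(c)$ be its expected cover time from the worst starting node. Define
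$$
\mathrm{Hit}=\inf_c\,|c|\max_{x,y}R_c(x,y),\qquad \mathrm{Cov}=\inf_c\,t_{\rm cov}(c).
$$
Thus Hit is within a factor 2 of the smallest achievable maximal hitting time. We have
$$
n/2\le \mathrm{Hit}\le 2nD,\qquad \mathrm{Hit}\le\mathrm{Cov}\le2(1+\log n)\,\mathrm{Hit}.\tag{3}
$$
The first two inequalities follow by considering a node of least weighted degree and a breadth-first tree. The last is Matthews' bound.

We quote two theorems.

* **Cover times [6].** For every $c$ there are partitions $\mathcal A_0=\{V\},\mathcal A_1,\ldots$ of $V$, with $|\mathcal A_i|\le2^{2^i}$, such that $\sum_i2^{i/2}\operatorname{diam}\mathcal A_i(x)\le C\sqrt{t_{\rm cov}(c)/|c|}$ for all $x$. Here $\mathcal A_i(x)$ is the part containing $x$, and the metric is $\sqrt{R_c}$.
* **Sparsification [3].** For every $c$ there are weights $\tilde c$, supported on at most $4n$ of its edges, such that $\|f\|_c^2\le\|f\|_{\tilde c}^2\le9\|f\|_c^2$ for all $f$.

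**Lemma 1.** *There are integer weights $c$, with $m=|c|\le C\,\mathrm{Hit}$ and $R_c\le1$, and sets $\{o\}=V_0\subseteq V_1\subseteq\cdots$, eventually equal to $V$, such that $\log|V_i|\le2^i$ and*
$$
\sum_{i\ge0}2^{i/2}d(x,V_i)\le\gamma\qquad\text{for all }x.
$$
*Here $d=\sqrt{R_c}$ and $\gamma=C\sqrt{\mathrm{Cov}/\mathrm{Hit}}\ge1$.*

*Proof.* Take weights $c',c''$ attaining Hit and Cov within a factor 2, and scale each to total weight $2\,\mathrm{Hit}$. Then $R_{c'}\le1$. Sparsify $c'+c''$ and round up. The resulting resistances are at most those of $c'$ and of $c''$. Since total weight equals $\frac12\sum_x\|1_x\|^2$, we get $m\le36\,\mathrm{Hit}+4n$. Let $V_i$ consist of one node from each part of the partitions $\mathcal A_0,\ldots,\mathcal A_i$ for $c''$. ∎

We fix this network until the end of the proof of Proposition 1, and normalize $r(o)=0$. The functions vanishing at $o$ form a Hilbert space $\mathcal H$ under $\langle\cdot,\cdot\rangle$, and $\|f\|_\infty\le\|f\|$ on $\mathcal H$. The *Green function* $g_x\in\mathcal H$ is defined by $\langle g_x,f\rangle=f(x)$ for $f\in\mathcal H$. It satisfies
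$$
0\le g_x(z)=g_z(x)\le g_x(x)\le1,\qquad g_x(x)-g_x(z)\le d(x,z)^2.
$$
For $t\in[0,1]$ we call $g_x^t=\min\{g_x,t\}$ a *truncation*. For $t\le t'$, and for any two truncations $f,f'$,
$$
\|g_x^{t'}-g_x^t\|^2\le t'-t,\qquad\qquad \|f-f'\|^2\le2\|f-f'\|_\infty.\tag{4}
$$
For the first inequality, $\phi=g_x^{t'}-g_x^t$ is a nondecreasing 1-Lipschitz function of $g_x$. Hence $\|\phi\|^2\le\langle\phi,g_x\rangle=\phi(x)\le t'-t$.

For the second, let $\mathcal Lf(z)=\sum_wc_{zw}(f(z)-f(w))$. A truncation $f$ of $g_x$ is superharmonic off $o$, so $\mathcal Lf\ge0$ there. Also $\sum_{z\ne o}\mathcal Lf(z)=\sum_zc_{oz}f(z)\le\sum_zc_{oz}g_x(z)\le1$. Now use $\|f-f'\|^2=\sum_{z\neq o}(f-f')(z)\,\mathcal L(f-f')(z)$.

### 2.3 Large Deviations Inequalities

A *table of precision $N$* consists of $Nc_e$ independent pulls of each edge $e$. With $\hat E_e$ their average, put
$$
Z(f)=\sum_ec_e\nabla_ef\;\hat E_e,\qquad W(f)=\sqrt N\,\big(Z(f)-\langle f,r\rangle\big).
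$$
Then $Z(g_x)$ is an unbiased estimate of $r(x)$. The noise $W$ is linear in $f$, and Hoeffding's lemma gives $\mathbb Ee^{W(f)}\le e^{\|f\|^2/2}$.

Say that a family of truncations has *entropy $h$* if, for every $\zeta\in(0,1]$, it can be split into at most $e^h\zeta^{-14}$ sets of sup-norm diameter at most $\zeta$.

**Lemma 2.** *Let $\mathcal G$ have entropy $h$, let $0<\sigma\le1$ and let $u\ge0$. With probability at least $1-e^{-u}$, all $f,f'\in\mathcal G$ with $\|f-f'\|\le\sigma$ satisfy*
$$
|W(f)-W(f')|\le C\sigma\sqrt{h+\log(2/\sigma)+u}.
$$

*Proof.* These differences form a set that contains 0 and has diameter at most $2\sigma$. By (4), its covering numbers satisfy $\mathcal N(\eta)\le e^{2h}(C/\eta)^{56}$. Dudley's inequality [19, Theorem 8.1.6] bounds the supremum by $C\big(\int_0^{2\sigma}\sqrt{\log\mathcal N(\eta)}\,d\eta+\sigma\sqrt{u+1}\big)$ with the stated probability. ∎

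## 3 Partial estimates and their noise

Consider first a tree rooted at $o$. There $Z(g_x)$ adds up the edge averages along the path from $o$ to $x$, and $Z(g_x^t)$ is a partial sum. All paths through a node $y$ agree until they reach $y$. A maximal inequality along one path, as used in [5], therefore controls the noise that all of them have collected by that point.

In a general network the corresponding family is
$$
\mathcal F_y=\{g_x^t:\ x\in V,\ 0\le t\le g_x(y)\}.
$$
Its members need not be truncations of a single function. Nevertheless, its entropy is bounded independently of the network.

**Lemma 3.** *For every $y$ and $\zeta\in(0,1]$, the family $\mathcal F_y$ can be split into at most $C\zeta^{-13}$ sets of sup-norm diameter at most $\zeta$.*

*Proof.* For a set $S\ni o$, let $P_S$ be the orthogonal projection onto the span of $\{g_s:s\in S\}$. Then $P_Sf$ is the harmonic extension of $f|_S$. That is, $P_Sf(x)=\sum_s\omega^S_x(s)f(s)$, where $\omega_x^S$ is the law of the first node of $S$ visited by the walk from $x$. The function $g_x-P_Sg_x$ is the Green function grounded at $S$, so
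$$
0\le g_x(z)-P_Sg_x(z)\le\Pr\nolimits_x(\text{the walk hits $z$ before }S).\tag{5}
$$
We use two observations.

(a) *If $f\in\mathcal H$ and $\|f\|^2\le k$, then adding at most $k/\eta^2$ nodes to $S$ ensures $\|f-P_Sf\|_\infty\le\eta$.* Indeed, $f(x)-P_Sf(x)=\langle f,g_x-P_Sg_x\rangle$ and $\|g_x-P_Sg_x\|\le1$. So adding a node where the error exceeds $\eta$ increases $\|P_Sf\|^2$ by more than $\eta^2$.

(b) *The set $V$ can be split into at most $1+32|S|/\eta^2$ classes on which $F(x)=P_Sg_x$ has diameter at most $\eta$ in $\mathcal H$.* If $(e_i)$ is an orthonormal basis of the range of $P_S$, the coordinates of $F(x)$ are $e_i(x)$. Hence $\sum_ec_e\|\nabla_eF\|^2\le|S|$. Take a maximal set of nodes $x_i$ whose images are more than $\eta/2$ apart. The functions $(\eta/4-\|F(\cdot)-F(x_i)\|)_+$ have disjoint supports, so their energies sum to at most $2|S|$. If there are at least two of them, each has energy at least $\eta^2/16$, because $R_c\le1$. Assign every node to the $x_i$ with the nearest image.

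Now put $\eta=\zeta/5$ and $h=g_y$.

*Step 1.* Since $\|h^2\|^2\le4$, observation (a) gives $S\supseteq\{o,y\}$ with $|S|\le6\eta^{-4}$ and $\|h^2-P_S(h^2)\|_\infty\le\eta^2$. As $P_Sh=h$, the function $h$ has mean $h(x)$ and variance at most $\eta^2$ under $\omega^S_x$.

Let $\Phi(x)=P_Sg_x$ and $t=h(x)$. Then $\langle\Phi(x),g_y^t\rangle=\sum_s\omega_x^S(s)\min\{h(s),t\}\ge t-\eta$. By (4),
$$
\|\Phi(x)\|^2\ge2\langle\Phi(x),g_y^t\rangle-\|g_y^t\|^2\ge h(x)-2\eta.\tag{6}
$$

*Step 2.* Since $\|\Phi(x)\|\le1$, the function $q(x)=\|\Phi(x)\|^2$ has energy at most $4|S|$. By (a) there is $S'\supseteq S$ with $|S'|\le30\eta^{-10}$ and $\|q-P_{S'}q\|_\infty\le\eta^3$. The coordinates of $\Phi$ are harmonic off $S$, so $\Phi(z)$ is the mean of $\Phi$ under $\omega_z^{S'}$, for every $z$. Therefore
$$
\sum_s\omega_x^{S'}(s)\|\Phi(s)-\Phi(x)\|^2=P_{S'}q(x)-q(x)\le\eta^3.
$$
Call $z$ *near* $x$ if the walk from $x$ hits $z$ before $S'$ with probability more than $\eta$. In that case $\omega_x^{S'}\ge\eta\,\omega_z^{S'}$, and Jensen's inequality gives $\|\Phi(z)-\Phi(x)\|\le\eta$.

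*Step 3.* Apply (b) to $S'$, obtaining at most $C\eta^{-12}$ classes. Let $x,x'$ lie in the same class. Since $y\in S\subseteq S'$, we have $\|\Phi(x)-\Phi(x')\|\le\eta$ and $|h(x)-h(x')|\le\eta$. If $z$ is not near $x$, then (5) gives
$$
g_{x'}(z)\ge P_{S'}g_{x'}(z)\ge P_{S'}g_x(z)-\eta\ge g_x(z)-2\eta.
$$
If $z$ is near $x$, then (5) and (6) give
$$
g_{x'}(z)\ge P_Sg_{x'}(z)=\langle\Phi(x'),\Phi(z)\rangle\ge\|\Phi(x)\|^2-2\eta\ge h(x)-4\eta.
$$
Thus $g_{x'}^{h(x')}\ge g_x^{h(x)}-4\eta$ everywhere, and the same holds with $x,x'$ exchanged. Recall that $h(x)=g_x(y)$. Splitting also the range of $t$ into intervals of length $\eta$ completes the proof. ∎

To save batches, we must control the noise somewhat beyond the level $g_x(y)$. The next lemma says how far we can look.

**Lemma 4.** *There is an absolute constant $A\ge2$ with the following property. Let $\kappa\ge1$. For each $x$, the interval $[0,g_x(x)]$ can be partitioned into $\{0\}$ and at most $2+90\gamma/\sqrt\kappa$ intervals of the form $(t,t']$. Call all these parts the $\kappa$-windows of $x$, and let $\lceil t\rceil_x$ be the right end of the window containing $t$. The windows do not depend on the data, and for every $y$,*
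$$
M(y)=\max_x\ \sup_{t\le\lceil g_x(y)\rceil_x}|W(g_x^t)|\qquad\text{satisfies}\qquad\Pr\big(M(y)>A\sqrt\kappa\big)\le e^{-\kappa}.
$$
*If $\kappa\ge\gamma^2$, the same tail bound holds for $\sup_{x,t}|W(g_x^t)|$.*

*Proof.* Let $i_0$ be the least integer with $2^{i_0}\ge\kappa$. Put $a_i(x)=\max_{z\in V_i}g_x(z)$. For $i\ge i_0$, *stage $i$* of $x$ is the interval $(a_i(x),a_{i+1}(x)]$.

Let $\sigma_i(x)$ be the least power of 2 that is at least $\max\{d(x,V_i),2^{-i}\}$. It takes one of $i+1$ values, and stage $i$ has length at most $\sigma_i(x)^2$. The numbers $b_i(x)=2^{i/2}\sigma_i(x)$ satisfy $\sum_ib_i(x)\le9\gamma$.

*A uniform bound.* The family $\mathcal G_i=\{g_x^t:x\in V,\ t\le a_i(x)\}$ is contained in $\bigcup_{z\in V_i}\mathcal F_z$. By Lemma 3 it has entropy $2^i+C$. Set $u_i=\kappa+2(i+1)$, so that $\sum_i(i+1)e^{-u_i}\le e^{-\kappa}/4$. By Lemma 2, except with probability $e^{-\kappa}/4$,
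$$
|W(f)-W(f')|\le C\sigma2^{i/2}\qquad\text{whenever }f,f'\in\mathcal G_{i+1},\ \|f-f'\|\le\sigma,\tag{7}
$$
for all $i\ge i_0$ and all powers of two $\sigma\in[2^{-i},1]$. On this event, (4) shows that for every $x$ the function $t\mapsto W(g_x^t)$

* is bounded in absolute value by $C\sqrt\kappa$ on $[0,a_{i_0}(x)]$;
* oscillates by at most $Cb_i(x)$ on stage $i$;
* oscillates by at most $C$ on any part of stage $i$ of length at most $2^{-i}$.

Summing over the stages gives $\sup_{x,t}|W(g_x^t)|\le C(\sqrt\kappa+\gamma)$. This proves the last assertion.

*The windows.* The first window after $\{0\}$ is $(0,a_{i_0}(x)]$. Call stage $i$ *light* if $b_i(x)\le\sqrt\kappa$, and *heavy* otherwise. Merge consecutive light stages into one window, closing it when the sum of its $b_i(x)$ exceeds $\sqrt\kappa$ or a heavy stage is reached. This creates at most $1+18\gamma/\sqrt\kappa$ windows, each with sum at most $2\sqrt\kappa$.

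For a heavy stage $i$, put
$$
q=\lceil b_i(x)/\sqrt\kappa\rceil,\qquad \lambda=2^{i+1}/q,\qquad v_x(t)=|\{z\in V_{i+1}:g_x(z)\ge t\}|.
$$
On this stage $v_x$ is nonincreasing and left-continuous, and $0\le\log v_x\le2^{i+1}$. Cut the stage into $q$ equal parts, and also wherever $\lfloor\lambda^{-1}\log v_x\rfloor$ changes. We get at most $2q$ intervals. Each has length at most $\sigma_i(x)^2/q$, and on each of them $v_x$ varies by a factor of at most $e^\lambda$.

The initial part of each such interval, up to length $2^{-i}$, is a *short* window. The remainder, if any, is a *long* window. Heavy stages contribute at most $\sum4q\le72\gamma/\sqrt\kappa$ windows, so the total number is as claimed.

*The tail bound.* Fix $y$. By Lemmas 2 and 3, $|W|\le C\sqrt\kappa$ on $\mathcal F_y$, except with probability $e^{-\kappa}/4$. It remains to bound the oscillation on the window containing $g_x(y)$. By (7) this is at most $C\sqrt\kappa$ unless the window is long.

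Fix $i$ and $\sigma$, which determine $q$ and $\lambda$. Let $X$ be the set of nodes $x$ such that $\sigma_i(x)=\sigma$ and $g_x(y)$ lies in a long window of stage $i$. Write $t_x=\lceil g_x(y)\rceil_x$. We claim that
$$
\mathcal G=\{g_x^t:x\in X,\ t\le t_x\}\quad\text{has entropy }\lambda+C(i+1).\tag{8}
$$
By Lemma 3, split $X$ into at most $e^{C(i+1)}$ classes, within which the functions $g_x^{g_x(y)}$ differ by at most $2^{-i-1}$. Fix a class. For $x$ in it, let $U_x=\{z\in V_{i+1}:g_x(z)\ge t_x\}$, which is nonempty. Let $U$ be the union of these sets. If $x,x'$ are in the class and $z\in U_{x'}$, then evaluating the two truncations at $z$ and at $y$ gives
$$
g_x(z)\ge g_{x'}(y)-2^{-i-1}\ge g_x(y)-2^{-i}.
$$
Since the window is long, $g_x(y)-2^{-i}$ and $t_x$ lie in one interval of the above subdivision. Hence
$$
|U|\le v_x\big(g_x(y)-2^{-i}\big)\le e^\lambda|U_x|\qquad\text{for every $x$ in the class.}
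$$
Choose a maximal subset of the class whose functions $g_x^{t_x}$ are more than $\zeta/3$ apart in sup norm. If $z\in U_x$, then $g_x^{t_x}\in\mathcal F_z$. By Lemma 3, each $z\in U$ therefore lies in at most $C\zeta^{-13}$ of the chosen sets $U_x$. Counting incidences shows that at most $Ce^\lambda\zeta^{-13}$ nodes were chosen. Splitting the range of $t$ into intervals of length $\zeta/3$ proves (8).

Apply Lemma 2 to $\mathcal G$ with radius $\sigma/\sqrt q$ and $u=u_i$. Since $\sigma\ge2^{-i}$ and $q\le2^{i/2+1}$, the squared oscillation on all these windows is at most
$$
C\,\frac{\sigma^2}q\,(\lambda+\kappa+i+1)\le C\kappa.
$$
Here we used $\sigma^2\lambda/q\le2\kappa$ and $\sigma^2/q\le\min\{1,\sqrt\kappa\,2^{-i/2}\}$. A union bound over $i$ and $\sigma$ costs a further $e^{-\kappa}/4$. ∎

## 4 Network Sample Complexity

We now describe the algorithm, which we call *Batched Outward Refinement* (BOR). By (3) and $m\ge n-1$, it suffices to prove (1) for $B\le m$. Set
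$$
\eta=\frac\epsilon{10},\qquad\kappa=\max\Big\{\log\frac{22}\delta,\ \Big(\frac{736\,\gamma}B\Big)^2\Big\},\qquad N=\Big\lceil\frac{A^2\kappa}{\eta^2}\Big\rceil,\qquad\kappa_j=4^j\kappa,\qquad N_j=16^jN.
$$
Let $J\ge0$ be the least integer with $\kappa_J\ge\gamma^2$. We imagine independent tables $0,\ldots,J$, of precisions $N_0,\ldots,N_J$, drawn in advance. Their estimates and noises are $Z_j$ and $W_j$. The algorithm pays only for the entries it reads.

Each node $y$ has a *depth* $k(y)$, initially 0. Depth $k$ means that tables $0,\ldots,k$ are to be read on all edges at $y$. For $0\le j<J$ let
$$
s_j(x)=\max\{g_x(y):k(y)\le j\},
$$
and let $y_j(x)$ attain this maximum. The node $o$ will always have depth 0, so the maximum exists. With $s_{-1}(x)=0$ and $s_J(x)=1$, define
$$
\hat r(x)=\sum_{j=0}^JZ_j\big(g_x^{s_j(x)}-g_x^{s_{j-1}(x)}\big).\tag{9}
$$
The argument of $Z_j$ vanishes at all nodes of depth less than $j$. So (9) uses only the entries prescribed by the depths.

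Depths are increased by paying tokens. Each pair $(y,j)$ with $j<J$ has an *account* of capacity $32^j\deg(y)$, where $\deg(y)=\sum_{e\ni y}c_e$. We say that $x$ has *moved* in the current round if, for some $j<J$, the number $s_j(x)$ has left the $\kappa_j$-window of $x$ that it occupied when the round began. The node $o$ never moves.

---

**Algorithm 1: Batched Outward Refinement**

**Input:** $\epsilon$, $\delta$, $B$, and the network of Lemma 1.

1. For each round $1,\ldots,B$:
   1. In one batch, read all unread entries prescribed by the depths. In round 1, also read an extra independent table of precision $N$.
   2. Compute $\hat r$ by (9), and keep it fixed during the round.
   3. Repeat the following *step* $\lceil m/B\rceil$ times.
      * Among the nodes that have not moved in this round, let $x$ maximize $\hat r$. Append $x$ to a list.
      * For every $j<J$ with $s_j(x)>0$, add one token to account $(y_j(x),j)$.
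      * For every account $(y,j)$ that is now full, set $k(y)\leftarrow\max\{k(y),j+1\}$.
2. Draw $\lceil2\kappa\rceil$ entries of the list independently and uniformly.

**Output:** the drawn node $x$ with the largest value of $Z(g_x)$ in the extra table.

---

**Proposition 1.** *On every connected graph, BOR is an $(\epsilon,\delta)$-PAC algorithm with $B$ batches and sample complexity*
$$
O\left(\frac1{\epsilon^2}\Big(\mathrm{Hit}\,\log\frac1\delta+\frac{\mathrm{Cov}}{B^2}\Big)\right).
$$

*Proof.* The number of steps is between $m$ and $2m$. Filling account $(y,j)$ causes at most $18\cdot16^jN\deg(y)$ pulls, which is $18\cdot2^{-j}N$ per token. So each step pays for at most $36N$ pulls. Including the first batch, the total is at most $74mN$. By Lemma 1 this is within the stated bound.

Let $M_j$ be the variable of Lemma 4 for table $j$ and parameter $\kappa_j$. Call account $(y,j)$ *bad* if $M_j(y)>A\sqrt{\kappa_j}$. This depends only on the tables, and not on which entries are read. The expected total capacity of the bad accounts is at most $2m\sum_j32^je^{-4^j\kappa}\le4me^{-\kappa}$. By Markov's inequality and Lemma 4, the following hold except with probability $19e^{-\kappa}$:

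1. the bad accounts have total capacity at most $m/4$;
2. no account $(x^*,j)$ is bad;
3. $|W_J(g_x^t)|\le A\sqrt{\kappa_J}$ for all $x$ and $t$.

Assume these statements. The arguments in (9) sum to $g_x$, so
$$
\hat r(x)-r(x)=\sum_{j=0}^JN_j^{-1/2}\Big(W_j\big(g_x^{s_j(x)}\big)-W_j\big(g_x^{s_{j-1}(x)}\big)\Big).\tag{10}
$$
We have $A\sqrt{\kappa_j/N_j}\le2^{-j}\eta$, and $M_j(x^*)$ bounds $|W_j(g^t_{x^*})|$ for all $t$. Hence $\hat r(x^*)\ge r^*-4\eta$ in every round.

The numbers $s_j(x^*)$ never increase. So the number of rounds in which $x^*$ moves is at most
$$
\sum_{j<J}\Big(2+\frac{90\gamma}{\sqrt{\kappa_j}}\Big)\le\sum_{j<J}\frac{92\gamma}{\sqrt{\kappa_j}}\le\frac{184\gamma}{\sqrt\kappa}\le\frac B4.
$$
A full account receives no further tokens, so at most $m/4$ steps pay into a bad account. Thus at least half of all steps occur in a round in which $x^*$ does not move, and pay into no bad account.

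Consider such a step, and the node $x$ that it lists. Since $x^*$ was eligible, $\hat r(x)\ge r^*-4\eta$. Fix $j<J$. As $x$ has not moved, the value of $s_j(x)$ used in $\hat r(x)$ lies in the same window as its current value $g_x(y_j(x))$. If that window is $\{0\}$, term $j$ of (10) is zero. Otherwise the step pays into $(y_j(x),j)$, and term $j$ has absolute value at most
$$
2M_j(y_j(x))/\sqrt{N_j}\le2^{1-j}\eta.
$$
Term $J$ satisfies the same bound by statement 3. Therefore $r(x)\ge r^*-8\eta$.

At least half of the list is thus $8\eta$-optimal, and the final draw misses this half with probability at most $e^{-\kappa}$. The extra table is independent of the draw. It estimates all drawn nodes within $\eta$, except with probability $2\lceil2\kappa\rceil e^{-2\kappa}\le2e^{-\kappa}$. The output is then $10\eta$-optimal. The total failure probability is at most $22e^{-\kappa}\le\delta$. ∎

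No number of batches removes the first term. This follows from the usual change of measure [9, 17].

**Proposition 2.** *For every connected graph and every $B$, $\;T_B=\Omega(\epsilon^{-2}\,\mathrm{Hit}\,\log(1/\delta))$.*

*Proof.* Use outcomes in $\{-1,1\}$. Let $c_e$ be the expected number of pulls of $e$ when $r=0$. There is a function $f:V\to[0,1]$, taking both values 0 and 1, with $\|f\|_c^2\le|c|/\mathrm{Hit}$. If the support of $c$ connects $V$, take the unit voltage between a pair of largest resistance. Otherwise take the indicator of a component.

Replacing $f$ by $1-f$ if needed, the output satisfies $f\le1/2$ with probability at least $1/2$ when $r=0$. When $r=3\epsilon f$, this event has probability at most $\delta$. By the chain rule and data processing for relative entropy,
$$
\tfrac12\log\frac1{4\delta(1-\delta)}\le\sum_e\frac{c_e}2\log\frac1{1-(3\epsilon\nabla_ef)^2}\le\frac{9\epsilon^2|c|}{\mathrm{Hit}}.\qquad∎
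$$

Consequently BOR, with $\lceil\sqrt{\mathrm{Cov}/\mathrm{Hit}}\,\rceil=O(\sqrt{\log n})$ batches, is within a constant factor of the best sequential algorithm on every graph.

## 5 Grid topology and its sample complexity

Let $G$ be the $L\times L$ grid, with $n=L^2$. Under unit weights all resistances are $O(\log n)$ [4]. Hence $\mathrm{Hit}=O(n\log n)$ and $\mathrm{Cov}=O(n\log^2n)$.

In our hard instances the best node is a spike of height $2\epsilon$. There are also many decoy spikes. Each stands on the flat bottom of a basin of depth $2\epsilon$, and the basins come in $2B$ widely separated sizes. The slope of a basin is gentle enough that a few basins of each size are overlooked. These hide the true spike for one more batch, and until then the learner cannot tell where to look for a basin of the next size.

**Proposition 3.** *There is an absolute constant $n_0$ such that on the grid, for $n\ge n_0$ and $B\le\sqrt{\log n}$,*
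$$
T_B=\Omega\Big(\frac{n\log^2n}{B^2\epsilon^2}\Big).
$$

*Proof.* Put $M=2B$ and $s=\lfloor(L/10)^{1/(3M)}\rfloor$. For $n_0$ large enough,
$$
\log s\ge\frac{\log n}{13B},\qquad\frac{M}s+BMs^{-1/4}\le\frac1{100}.\tag{11}
$$

*Geometry.* Let $\Lambda$ be a largest subsquare whose side is a multiple of $s^{3M}$. Then $|\Lambda|\ge0.8n$. Tile $\Lambda$ by *$j$-cores* of side $s^{3j}$, for $0\le j\le M$, and by *$j$-cells* of side $s^{3j+2}$, for $0\le j<M$. A $(j+1)$-core consists of $s^2$ $j$-cells, and there are at least 100 $M$-cores. Write $Q_j(x)$ for the $j$-core containing $x$.

For $j<M$, a $j$-core is *interior* if it is not in the outermost $s$ layers of cores of its $j$-cell. At most a fraction $4/s$ of the $j$-cores are not interior. The *basin* of a core $Q$ of side $\ell$ is
$$
\psi_Q(v)=\Big(1-\frac{\log(1+\operatorname{dist}_\infty(v,Q)/\ell)}{\log s}\Big)_+.
$$
It equals 1 on $Q$. If $Q$ is interior, it vanishes on the boundary nodes of the cell of $Q$ and outside that cell.

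On an edge at distance $a$ from $Q$ we have $|\nabla_e\psi_Q|\le1/((\ell+a)\log s)$, and the gradient is zero if $a\ge s\ell$. For a fixed edge, $O(k+1)$ cores satisfy $k\ell\le a<(k+1)\ell$. Summing over $k<s$ and dividing by the number $|\Lambda|/\ell^2$ of cores, we get, for uniform $x\in\Lambda$ and all $e$ and $j$,
$$
\mathbb E_x\big(\nabla_e\psi_{Q_j(x)}\big)^2\le\frac C{n\log s}.\tag{12}
$$

*Instances.* Independently for all $j<M$ and all $j$-cells, the cell *holds a decoy* with probability $1/s$. The decoy is a pair $(j,z)$, where $z$ is uniform in the union of the interior $j$-cores of the cell. Let $\Theta$ be the set of decoys, and $\Theta_{>j}$ the set of those of level greater than $j$. Independently, draw $x$ uniformly from $\Lambda$. Define
$$
r=2\epsilon\Big(1_S-\sum_{(j,z)\in\Theta}\psi_{Q_j(z)}\Big).
$$
In the *null* instance, $S$ is the set of decoy nodes. In the *planted* instance, $S$ also contains $x$. Outcomes take values in $\{-1,1\}$. At most one basin of each level varies across a given edge, so $|\nabla_er|\le4\epsilon\le1/2$.

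Call $x$ *clear* if no cell containing it holds a decoy. This has probability at least $1-M/s$. If $x$ is clear, the planted instance has $r(x)=2\epsilon$ and $r\le0$ elsewhere, so $x$ is the only correct output.

Take an $(\epsilon,\delta)$-PAC algorithm with $B$ batches and at most $T$ pulls. By fixing its seed, we may assume that it is deterministic and succeeds on the random planted instance with probability at least $3/4$. Let $\mathbb P^0$ be the law of $x$, $\Theta$ and the run on the null instance. Let $\mathbb P^+$ be the corresponding law for the planted instance, restricted to the event that $x$ is clear and not renormalized.

*What remains hidden.* Let $h_t$ be the history of the first $t$ batches, and let $N_e^t$ count the pulls of $e$ in them. Note that $N_e^t$ is determined by $h_{t-1}$. A core $Q$ is *quiet at time $t$* if it is interior and
$$
\sum_eN_e^t\,(2\epsilon\nabla_e\psi_Q)^2\le\tfrac14\log s.
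$$
Set $j_0=-1$. Let $j_t$ be the least $j$ with $j_{t-1}<j<M$ such that $Q_j(x)$ is quiet at time $t$, and let $j_t=\infty$ if there is none. Define the *state*
$$
\Sigma_t=\big(h_t,\ Q_{j_t+1}(x),\ \Theta_{>j_t}\big),
$$
with $\Sigma_t=\bot$ if $j_t=\infty$. Let $\Delta_t$ be the $\ell_1$ distance between the distributions of $\Sigma_t$ under $\mathbb P^+$ and $\mathbb P^0$. Then $\Delta_0\le M/s$. We show that
$$
\Delta_t\le\Delta_{t-1}+Ms^{-1/4}.\tag{13}
$$

Let $\Sigma_t'$ be $\Sigma_t$ with $h_{t-1}$ in place of $h_t$. It is a function of $\Sigma_{t-1}$, because the search for $j_t$ examines only cores containing $Q_{j_{t-1}+1}(x)$. So its two distributions are at distance at most $\Delta_{t-1}$.

Fix $j<M$, a $(j+1)$-core $U$, and a value $\theta$ of $\Theta_{>j}$. Put $w=\Pr(\Theta_{>j}=\theta)\,|U|/|\Lambda|$. Given $\theta$, let $P(h)$ be the probability of history $h$ on the null instance. Given $\theta$ and $x$, let $P_x(h)$ be the probability that $x$ is clear and that the planted instance produces $h$. Let $\chi_x$ be the indicator of $j_t=j$, which is a function of $x$ and $h_{t-1}$. For each $j$-cell $K\subset U$ set
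$$
Y_K=\frac1{|K|}\sum_{x\in K}\chi_x\frac{P_x(h_t)}{P(h_t)},\qquad Y_K'=\mathbb E_P[Y_K\mid h_{t-1}].
$$
The state $(h_t,U,\theta)$ has masses
$$
wP(h_t)\,\frac1{s^2}\sum_KY_K\quad\text{under }\mathbb P^+,\qquad\quad wP(h_t)\,\frac1{|U|}\sum_{x\in U}\chi_x\quad\text{under }\mathbb P^0.
$$
The masses for $\Sigma'_t$ are given by the same formulas with $h_{t-1}$ and $Y_K'$. Also, $\Sigma_t=\bot$ exactly when $\Sigma_t'=\bot$. The triangle inequality gives
$$
\Delta_t\le\Delta_{t-1}+\sum_{j,U,\theta}w\;\mathbb E_P\Big|\frac1{s^2}\sum_K(Y_K-Y_K')\Big|.\tag{14}
$$

Given $\theta$, the decoys of levels at most $j$ are independent across $j$-cells. Those located in $K$ affect only edges inside $K$. Hence $P(h)$ is a product of one factor for the outcomes in each $j$-cell and one factor for the remaining outcomes. If $x$ lies in an interior $j$-core of $K$, then $P_x(h)$ differs from it only in the factor for $K$. Given $h_{t-1}$, the pulls of batch $t$ are fixed, and $Y_K$ depends only on the new outcomes inside $K$. Thus the $Y_K$ are conditionally independent under $P$.

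Next we bound their second moments. Let $\omega=(x,\Theta)$ range over the pairs with $\Theta_{>j}=\theta$ for which $x$ is clear and lies in an interior $j$-core of $K$. Give $\omega$ the weight $\mu(\omega)=\Pr(\Theta\mid\theta)/|K|$. These weights sum to at most 1.

Let $p_\omega$ be the law of $h_t$ on the planted instance of $\omega$. Let $p'_\omega$ be its law on the null instance with decoys $\Theta\cup\{(j,x)\}$. The values of these two instances differ by exactly $2\epsilon\psi_{Q_j(x)}$. The map $\omega\mapsto\Theta\cup\{(j,x)\}$ is injective, and the image of $\omega$ has conditional probability at least $\mu(\omega)/s$. Hence $P\ge s^{-1}\sum_\omega\mu(\omega)p'_\omega$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_PY_K^2=\sum_h\frac{\big(\sum_\omega\mu(\omega)\chi_x\,p_\omega(h)\big)^2}{P(h)}\le s\sum_\omega\mu(\omega)\sum_h\chi_x\frac{p_\omega(h)^2}{p'_\omega(h)}.
$$
For a single pull with means $a,a'\in[-\frac12,\frac12]$,
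$$
\sum_{y=\pm1}\frac{p(y)^2}{p'(y)}=1+\frac{(a-a')^2}{1-a'^2}\le e^{2(a-a')^2}.
$$
Write $I(h)=\sum_eN_e^t(2\epsilon\nabla_e\psi_{Q_j(x)})^2$. Summing over the outcomes from the last pull to the first gives $\sum_he^{-2I(h)}p_\omega(h)^2/p'_\omega(h)\le1$. When $\chi_x=1$ the core is quiet, so $e^{2I(h)}\le\sqrt s$. Therefore $\mathbb E_PY_K^2\le s^{3/2}$.

By conditional independence, each expectation in (14) is at most $s^{-2}(s^2\cdot s^{3/2})^{1/2}=s^{-1/4}$. For each $j$ the weights $w$ sum to 1. This proves (13), and (11) gives $\Delta_B\le1/100$.

*Conclusion.* Let $\mathcal E$ be the event that $\Sigma_B=\bot$ or that the output lies in $Q_{j_B+1}(x)$. It is determined by $\Sigma_B$, and it occurs whenever the output is $x$. So $\mathbb P^+(\mathcal E)\ge0.74$ and $\mathbb P^0(\mathcal E)\ge0.73$.

Under $\mathbb P^0$ the node $x$ is independent of the run. The output therefore lies in $Q_M(x)$ with probability at most $1/100$, and so $\mathbb P^0(\Sigma_B=\bot)\ge0.72$.

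If $\Sigma_B=\bot$, then fewer than $B$ of the $2B$ levels were selected. At every other level the core of $x$ failed to be quiet at some time, and hence is not quiet at time $B$. By (12) and Markov's inequality, a given level fails at time $B$ with probability at most
$$
\beta=\frac4s+\frac{C\epsilon^2T}{n\log^2s}.
$$
A second application of Markov's inequality gives $0.72\le2\beta$. Thus $T=\Omega(\epsilon^{-2}n\log^2s)$, and (11) finishes the proof. ∎

**Proposition 4.** *On the grid, for every $B\ge1$,*
$$
T_B=\Theta\left(\frac{n\log n}{\epsilon^2}\Big(\log\frac1\delta+\frac{\log n}{B^2}\Big)\right).
$$

*Proof.* The upper bound is Proposition 1. For $n\ge n_0$, compare Propositions 1 and 3 at $B=\lfloor\sqrt{\log n}\rfloor$ and $\delta=1/4$. Together with (3), this gives $\mathrm{Hit}=\Omega(n\log n)$. For $n<n_0$ the same bound follows from $\mathrm{Hit}\ge n/2$.

Proposition 2 now supplies the first term of the lower bound. This term dominates the second, up to a constant, if $B>\sqrt{\log n}$ or $n<n_0$. In the remaining cases Proposition 3 supplies the second term. ∎

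For fixed $\delta$, an algorithm on the grid that comes within a factor $F$ of the sequential optimum must therefore use $\Omega(\sqrt{(\log n)/F})$ batches. So the worst-case number of batches needed for optimal sample complexity on $n$-node graphs is $\Theta(\sqrt{\log n})$.

## 6 Discussion

We have determined the worst-case price of limited interaction when comparisons are confined to a graph. The excess over the sequential optimum decays at least as fast as $1/B^2$, starting from the cover time, and on the grid it decays no faster. Several questions remain.

First, (1) is not tight on every graph for intermediate $B$. On the complete graph the excess decays like an iterated logarithm [1, 13]. We do not have a formula for $T_B$ that is valid for each graph and each $B$.

Second, we counted only pulls and batches. We did not optimize the constants, or the computation of the weights and windows.

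Third, our bounds are worst-case over the node values. The hard instances of Section 5 have sharp spikes, and smoothness assumptions on the values may reduce the number of batches.
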